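\documentclass[twoside,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{A Short Proof of the Lower Bound for\\ Detecting a Path of Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the minimax lower bound of Arias-Castro, Lugosi and Verzelen for
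detecting an autoregressive path among independent Gaussian variables. The argument yields a
smaller constant and widens the range of the correlation coefficient from $|\psi|<1/9$ to
$|\psi|<1/3$. No bound of the same form holds when $|\psi|>1/3$.
\end{abstract}

\section{Introduction} \label{sec:intro}

Suppose that a noisy measurement is taken at each node of a network, and that one wants to
know whether some unknown set of nodes behaves differently from the others. In the
\emph{detection-of-means} problem, the measurements on that set are shifted. In the
\emph{detection-of-correlations} problem, each of them looks like noise, and only their
dependence gives the set away.

For the first problem, \citet{maze} bounded the risk of any test from below in terms of an
exponential moment of $|S\cap T|$, the overlap of two candidate sets drawn at random. See
\citet[Proposition~3.2]{combin} for general classes of sets, and \citet{cz} for later work on
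paths. The overlap appears there because likelihood ratios factorize over the nodes. This is
no longer so in the second problem, whose minimax theory was developed in
\citep{corr,multi,mrf}. The main theorem of \citet{path} says that an overlap bound
nevertheless holds when the anomaly is an autoregressive process along a path.

Their proof, the only one we know of in the literature, evaluates the cross moment of two
likelihood ratios on the \emph{union} $S\cup T$. It inverts the covariance matrix through a
Markov random field representation, expands three log-determinants in power series, splits the
powers into words in two noncommuting matrices, bounds each word by a trace inequality, and
counts the words. We work on the \emph{intersection} $S\cap T$, and none of these steps is
needed. Integrating out the other variables leaves two Gaussian likelihood ratios in dimension
$|S\cap T|$. The Cauchy--Schwarz inequality separates them, and the second moment of each is a
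product of one-dimensional integrals.

The ingredients are standard, and our contribution is to combine them in this problem.
Conditioning on shared variables is how \citet{hoeffding} computed the variance of a
$U$-statistic. In planted models with independent entries, the one-dimensional integral is
used, for example, by \citet[Lemma~5.4]{hubs}, and the Cauchy--Schwarz inequality is applied on
the overlap by \citet[Lemma~1]{submatrix}. We control eigenvalues by row sums, as \citet{path}
do, but for the covariance matrix itself instead of its inverse. A related computation of
\citet{caizhou} is discussed in Remark~\ref{rem:det}.

Section~\ref{sec:general} describes the model, states the lower bound and derives the theorem
of \citet{path} from it. Section~\ref{sec:disjoint} uses disjoint paths to show that the value
$1/3$ cannot be increased. Section~\ref{sec:proofs} contains the proofs. We do not revisit the
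test proposed in that paper.

\section{Setting and general results} \label{sec:general}

\subsection{Formulation of the problem}

Let $\cG=(\cV,\cE)$ be a finite or countable graph, and let $\cC$ be a class of open
self-avoiding paths, that is, of finite sequences $S=(s_1,\dots,s_k)$ of distinct nodes in which
consecutive nodes are adjacent. The length may vary from path to path. We also write $S$ for
the set of nodes visited. The observation is a centered Gaussian vector $X=(X_i)_{i\in\cV}$ with
unit variances, and $X_J=(X_i)_{i\in J}$ is its restriction to $J\subset\cV$.

Under the null distribution $\P_0$, the coordinates of $X$ are independent. Under the
alternative $\P_{S,\psi}$, where $S\in\cC$ and $\psi\in(-1,1)$, they form an autoregressive
process of order $1$ along $S$, so that
\[
\operatorname{Cov}(X_{s_i},X_{s_j})=\psi^{|i-j|}, \qquad i\ne j,
\]
and all other pairs of distinct coordinates are uncorrelated.

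Given a prior $\nu$ on $\cC$, the \emph{average risk} of a measurable test
$f:\mathbb{R}^{\cV}\to\{0,1\}$ and its optimal value are
\[
\bar R_{\nu,\psi}(f)=\P_0\{f(X)=1\}+\sum_{S\in\cC}\nu(S)\,\P_{S,\psi}\{f(X)=0\},
\qquad
\bar R^*_{\nu,\psi}=\inf_f \bar R_{\nu,\psi}(f).
\]
The \emph{minimax risk} is defined with a supremum over $S$ in place of the average, so any
lower bound on $\bar R^*_{\nu,\psi}$ applies to it too.

\subsection{A general lower bound}

Throughout, $\E_{\nu\otimes\nu}$ averages over two independent paths $S$ and $T$ with law
$\nu$, and
\begin{equation} \label{zeta}
\zeta := 2\sum_{r\ge1}|\psi|^r=\frac{2|\psi|}{1-|\psi|}.
\end{equation}
Thus $\zeta<1$ exactly when $|\psi|<1/3$.

\begin{thm} \label{thm:main}
For every class $\cC$, every prior $\nu$ on $\cC$ and every $|\psi|<1/3$,
\begin{equation} \label{main}
\bar R^*_{\nu,\psi}\ \ge\ 1-\frac12
\sqrt{\E_{\nu\otimes\nu}\big[\exp\big(\kappa(\psi)\,|S\cap T|\big)\big]-1},
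\end{equation}
where $\kappa(\psi):=-\frac12\log(1-\zeta^2)$.
\end{thm}

The bound of \citet{path} assumes $|\psi|<1/9$, that is, $\zeta<1/4$, and its constant is
\[
\lambda(\psi)
=\frac14\left[\left(\frac{1-|\psi|}{1-9|\psi|}\right)^{1/2}-\frac{1+|\psi|}{1-|\psi|}\right]
=\frac14\Big[(1-4\zeta)^{-1/2}-1-\zeta\Big].
\]
In that range, Taylor's formula gives $(1-4\zeta)^{-1/2}\ge1+2\zeta+6\zeta^2$, and therefore
\begin{equation} \label{compare}
\kappa(\psi)\le\frac{\zeta^2}{2(1-\zeta^2)}\le\frac32\,\zeta^2
\le\frac14\Big[(1-4\zeta)^{-1/2}-1-2\zeta\Big]\le\lambda(\psi).
\end{equation}
So Theorem~\ref{thm:main} contains their result.

\begin{cor}[Theorem 1 of \citealp{path}] \label{cor:path}
For every class $\cC$, every prior $\nu$ on $\cC$ and every $|\psi|<1/9$,
\[
\bar R^*_{\nu,\psi}\ \ge\ 1-\frac12
\sqrt{\E_{\nu\otimes\nu}\big[\exp\big(\lambda(\psi)\,|S\cap T|\big)\big]-1}.
\]
\end{cor}

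For example, $\kappa(1/10)=\frac12\log(81/77)<0.026$, whereas $\lambda(1/10)=4/9$.

\begin{rem}
The computation in \citet{path} actually ends with the next-to-last expression in
\eqref{compare}, which is smaller than the constant they state. By \eqref{compare},
Theorem~\ref{thm:main} implies this sharper version as well.
\end{rem}

\section{Special case: disjoint paths} \label{sec:disjoint}

Let $\cC$ consist of $N$ disjoint paths with $k$ nodes each, and let $\nu$ be uniform. The
overlap equals $k$ with probability $1/N$ and is zero otherwise. An inequality of the form
\eqref{main}, with any constant $c\ge0$ in place of $\kappa(\psi)$, then reads
\begin{equation} \label{disjoint}
1-\bar R^*_{\nu,\psi}\le\frac12\sqrt{\frac{e^{ck}-1}{N}}.
\end{equation}
Beyond $1/3$, the left-hand side can be of larger order than $N^{-1/2}$.

\begin{prp} \label{prp:sharp}
Let $1/3<|\psi|<1$. There are an integer $k$ and a number $\alpha<1/2$, both depending only on
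$\psi$, such that in the setting above $1-\bar R^*_{\nu,\psi}\ge N^{-\alpha}$ for all large $N$.
Hence no finite constant in place of $\kappa(\psi)$ makes \eqref{main} valid for all classes and
priors.
\end{prp}

\begin{rem}
\citet[Remark~1]{path} suspected that their restriction on $\psi$ came from their method. This
is true of the value $1/9$, but a bound of this form does require some restriction. The
proposition concerns only that form, and does not locate the detection threshold in any given
graph. We make no claim about the endpoint $|\psi|=1/3$.
\end{rem}

\section{Proofs} \label{sec:proofs}

\subsection{Preliminaries}

We need one classical Gaussian computation.

\begin{lem} \label{lem:gauss}
Let $\bGamma$ be a symmetric $m\times m$ matrix with eigenvalues in $[1-\zeta,1+\zeta]$, where
$0\le\zeta<1$. Let $\ell$ be the density of $\cN(0,\bGamma)$ with respect to $\cN(0,\bI)$, and
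let $Z\sim\cN(0,\bI)$. Then $\E[\ell(Z)^2]\le(1-\zeta^2)^{-m/2}$.
\end{lem}

\begin{proof}
By rotation invariance of $Z$, we may take $\bGamma$ diagonal. The expectation is then a
product of $m$ factors, an eigenvalue $v$ contributing
\[
\int_{\mathbb{R}}\frac{e^{(1-1/v)x^2}}{v}\cdot\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,\mathrm{d}x
=\frac1{v\sqrt{2/v-1}}
=\frac1{\sqrt{1-(v-1)^2}}
\le\frac1{\sqrt{1-\zeta^2}}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $L_S=\mathrm{d}\P_{S,\psi}/\mathrm{d}\P_0$, which is a function of $X_S$ alone, and let
$L=\sum_S\nu(S)L_S$. We start with the usual reduction to a second moment. Since $\E_0L=1$ and
$|f-\frac12|=\frac12$, the Cauchy--Schwarz inequality gives, for any test $f$,
\[
\bar R_{\nu,\psi}(f)=1-\E_0\big[(L-1)(f-\tfrac12)\big]\ge1-\tfrac12\sqrt{\E_0[L^2]-1}.
\]
As $\E_0[L^2]=\sum_{S,T}\nu(S)\nu(T)\,\E_0[L_SL_T]$, it is enough to prove that
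\begin{equation} \label{pair}
\E_0[L_SL_T]\le(1-\zeta^2)^{-|S\cap T|/2}\qquad\text{for all } S,T\in\cC.
\end{equation}

Put $J=S\cap T$. If $J$ is empty, then $L_S$ and $L_T$ are independent and both sides equal $1$.
Otherwise, let $\ell_S=\E_0[L_S\mid X_J]$ and $\ell_T=\E_0[L_T\mid X_J]$. Under $\P_0$, the
vectors $X_J$, $X_{S\setminus J}$ and $X_{T\setminus J}$ are independent, so $L_S$ and $L_T$ are
independent given $X_J$. Hence
\begin{equation} \label{cs}
\E_0[L_SL_T]=\E_0[\ell_S\,\ell_T]\le\sqrt{\E_0[\ell_S^2]\;\E_0[\ell_T^2]}.
\end{equation}

Integrating variables out of a density gives the marginal density. So $\ell_S$ is the
likelihood ratio, evaluated at $X_J$, of $\cN(0,\bGamma)$ to $\cN(0,\bI)$, where $\bGamma$ is the
covariance matrix of $X_J$ under $\P_{S,\psi}$. For each $r\ge1$, at most two nodes lie exactly
$r$ steps along $S$ from a given node. By \eqref{zeta}, the absolute values in any row of
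$\bGamma-\bI$ therefore sum to at most $\zeta$, and so the eigenvalues of $\bGamma$ lie in
$[1-\zeta,1+\zeta]$. Lemma~\ref{lem:gauss} now gives $\E_0[\ell_S^2]\le(1-\zeta^2)^{-|J|/2}$. The
same bound holds for $\ell_T$, and \eqref{pair} follows from \eqref{cs}. \qed

\begin{rem} \label{rem:det}
One can also reach \eqref{pair} from a determinant formula used in covariance estimation. Write
the covariance matrices of $X_{S\cup T}$ under the two alternatives as $\bI+\bA$ and $\bI+\bB$.
When $\bA$ and $\bB$ have operator norm less than $1$, one has
$\E_0[L_SL_T]=\det(\bI-\bA\bB)^{-1/2}$; see \citet[Lemma~9]{caizhou}, who combine this formula
with a rank computation. Here $\bA\bB$ has rank at most $|S\cap T|$ and norm at most $\zeta^2$,
which gives the same constant. Conditioning on $X_J$ makes the formula unnecessary.
\end{rem}

\subsection{Proof of Proposition~\ref{prp:sharp}}

Let $\varepsilon$ be the sign of $\psi$. For $S=(s_1,\dots,s_k)\in\cC$, set
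$W_S=k^{-1/2}\sum_{j=1}^k\varepsilon^jX_{s_j}$. Under $\P_0$, these $N$ variables are independent
and standard normal. Under $\P_{S,\psi}$, the only change is that $W_S$ has variance
\[
\sigma^2=1+2\sum_{r=1}^{k-1}\Big(1-\frac rk\Big)|\psi|^r.
\]
This tends to $1+\zeta>2$ as $k\to\infty$, so we can fix $k$ with $\sigma^2>2$.

Let $f$ reject when $\max_{S\in\cC}W_S>t:=\sqrt{2\log N}$, and let $Q(x)$ be the probability that
a standard normal variable exceeds $x$. The test accepts with probability $(1-Q(t))^N$ under the
null, and with probability $(1-Q(t))^{N-1}(1-Q(t/\sigma))$ under each alternative. Subtracting,
\[
1-\bar R_{\nu,\psi}(f)=\big(1-Q(t)\big)^{N-1}\big(Q(t/\sigma)-Q(t)\big).
\]
Since $Q(t)\le e^{-t^2/2}=1/N$, the first factor is at least $1/e$. Since $\log Q(x)\sim-x^2/2$
as $x\to\infty$, the second factor is $N^{-1/\sigma^2+o(1)}$. Thus any
$\alpha\in(1/\sigma^2,1/2)$ has the stated property, and for every fixed $c$, inequality
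\eqref{disjoint} fails once $N$ is large. \qed

\end{document}
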